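# On the Hardness of Conditional Independence Testing with Separate Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests of $A\perp\!\!\!\perp B\mid C$ lose their level when the two conditional mean embeddings are poorly estimated. He et al. (2025) analyzed this failure, and observed that it is milder when the embeddings depend on separate coordinates of $C$. We determine how far that advantage can be taken. Let $C=(U,V)$ have any known law, with one embedding a function of $U$ and the other of $V$. For any given regression accuracy, we find the minimax separation rate up to absolute constants. It is $n^{-1/2}+\Lambda_n$, where $\Lambda_n$ is the value of an explicit convex program. A corrected KCI statistic attains this rate with finite-sample level, and a Gaussian interpolation argument shows that no test does better. With no assumptions on the regressions, valid and consistent testing is possible exactly when conditional expectation between the two blocks is compact from $L^\infty$ to $L^1$. For Gaussian $C$ and two indices at angle $\theta$, the rate for known embeddings survives down to $\theta\asymp\sqrt{\log n}/n$, and uniform consistency is lost only at $\theta\asymp n^{-2}$.

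## 1 Introduction

Shah and Peters (2020) proved that a conditional independence (CI) test which is valid for all continuous distributions has no power. Sutherland (2026) showed that even pointwise asymptotic level is incompatible with consistency. A useful test must therefore assume something, and the usual assumptions concern the laws of $A\mid C$ and $B\mid C$.

These assumptions come in three main forms. Model-X tests take one conditional law as known (Candès et al., 2018). Binning and local permutation tests take the laws to be smooth in $C$ (Neykov et al., 2021; Kim et al., 2022). Residual tests take the regressions to be accurate; they include the Generalized Covariance Measure (GCM) of Shah and Peters, the Kernel-based Conditional Independence (KCI) test of Zhang et al. (2011), and their descendants (Pogodin et al., 2024; Bergen et al., 2026).

For KCI, He et al. (2025) showed that exact conditional mean embeddings give a valid and consistent test. Their calibration bounds ask that the squared bias from regression errors be $o(1/n)$. For errors of size $\delta_A$ and $\delta_B$, this means $\delta_A\delta_B=o(n^{-1/2})$ in the worst case. When both regressions use all of a uniformly distributed $C$, the product cannot be avoided: Balakrishnan et al. (2023) proved that the minimax error for the expected conditional covariance is $n^{-1/2}+\delta_A\delta_B$.

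One experiment of He et al. suggests that more is possible. They draw $C$ from a standard Gaussian, and let the conditional means depend on $e_A^\top C$ and $e_B^\top C$. At nominal level $0.05$, the Type-I error is $0.21$ when $e_A=e_B$ and $0.10$ when $e_A\perp e_B$ (their Table 1 and Appendix F.3). The same structure arises when we look for a hidden common cause of two variables whose observed causes differ. How much regression accuracy does an optimal test need in this situation?

We answer this for every law of the two blocks, whether they are independent, dependent, overlapping or identical. Section 2 defines the covariance $\Lambda_n$ that regression errors can hide from $n$ observations. Section 3 proves matching upper and lower bounds of order $n^{-1/2}+\Lambda_n$, of which the rate of Balakrishnan et al. is one special case. Section 4 characterizes the laws of $C$ for which an impossibility result persists, and shows that some knowledge of this law is indispensable. Section 5 computes the rate in examples, including the full passage between the two scenarios of He et al.

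## 2 Measuring Hidden Covariance

**Separate coordinates.** We observe $n\ge2$ independent copies of $(A,B,C)$, with $C=(U,V)$ and all spaces standard Borel. The law $\pi$ of $C$, which we call the *design*, is known. Its marginals are $\pi_U$ and $\pi_V$, and $\nu=\pi_U\otimes\pi_V$. We allow $\pi$ to be singular with respect to $\nu$, as when $U=V$ is continuous. We write $\pi(h)=\int h\,d\pi$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

The kernels $k_A,k_B,k_U,k_V$ have measurable feature maps $\phi_A,\phi_B,\phi_U,\phi_V$ into the unit balls of separable Hilbert spaces. The conditioning kernel is $k_C=k_Uk_V$. Our structural assumption is
$$
\mathbb E[\phi_A(A)\mid C]=\mu_A(U),\qquad \mathbb E[\phi_B(B)\mid C]=\mu_B(V). \tag{1}
$$
The dependence between $A$ and $B$ may involve all of $C$. Up to the order of its factors, the KCI operator is
$$
\mathfrak C=\mathbb E\big[(\phi_A(A)-\mu_A(U))\otimes\phi_U(U)\otimes(\phi_B(B)-\mu_B(V))\otimes\phi_V(V)\big],
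$$
and $\mathrm{KCI}=\|\mathfrak C\|^2$ in the Hilbert–Schmidt norm. If $k_A,k_B,k_C$ are $L^2$-universal, then $\mathrm{KCI}=0$ if and only if $A\perp\!\!\!\perp B\mid C$ (He et al., 2025, Section 2). Linear $k_A,k_B$ with $k_C\equiv1$ give the GCM target, $\sqrt{\mathrm{KCI}}=|\mathbb E\operatorname{Cov}(A,B\mid C)|$.

**Regression errors.** We are given fixed estimates $\hat\mu_A(u)$ and $\hat\mu_B(v)$ of norm at most one, for instance from an independent training set. Their accuracy is described by known *budgets*. A budget $\mathcal E_A$ is a nonempty convex set of measurable functions of $u$ with values in $[0,1]$. We require it to be closed downward: if $0\le e'\le e\in\mathcal E_A$, then $e'\in\mathcal E_A$. The main examples, for $\delta_A\in[0,1]$, are:

- the *mean-square* budget $\{e:\pi_U(e)\le\delta_A^2\}$;
- the *uniform* budget $\{e:e\le\delta_A^2\}$.

Budgets $\mathcal E_B$ are defined in the same way. The model $\mathcal P$ consists of all laws with design $\pi$ that satisfy (1) and
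$$
\|\hat\mu_A(\cdot)-\mu_A(\cdot)\|^2\in\mathcal E_A,\qquad \|\hat\mu_B(\cdot)-\mu_B(\cdot)\|^2\in\mathcal E_B .
$$
A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every conditionally independent law in $\mathcal P$.

Taking $\delta_A=\delta_B=0$ gives the known embeddings of He et al.'s Proposition 4.1. Taking $\hat\mu_A=0$, $\hat\mu_B=0$ and $\delta_A=\delta_B=1$ leaves the regressions arbitrary. We call this the *unrestricted model*.

**Hidden covariance.** Let $\mathcal X$ be the set of measurable maps $x(u)$ into $\ell_2$ with $\|x(\cdot)\|^2\in\mathcal E_A$, and define $\mathcal Y$ likewise from $\mathcal E_B$. Any separable Hilbert space may replace $\ell_2$. Let $\mathcal M$ be the set of functions $M(u,v)=\langle x(u),y(v)\rangle$ with $x\in\mathcal X$ and $y\in\mathcal Y$.

**Definition 2.1.** The hidden covariance and the associated rate are
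$$
\Lambda_n=\sup\big\{\pi(M):M\in\mathcal M,\ \|M\|_\nu\le 1/n\big\},\qquad R_n=n^{-1/2}+\Lambda_n .
$$

One can think of $M$ as the cross-covariance function of two random regression errors. On the matched pairs $(U_i,V_i)$, the errors contribute a spurious covariance $\pi(M)$. They also correlate $A_i$ with $B_j$ on the roughly $n^2$ mismatched pairs $(U_i,V_j)$, which true conditional dependence never does. The constraint $\|M\|_\nu\le1/n$ keeps this second effect below the noise. For finite spaces and the budgets above, $\Lambda_n$ is the value of a semidefinite program.

## 3 The Optimal Separation Rate

**A corrected statistic.** Set
$$
X_i=(\phi_A(A_i)-\hat\mu_A(U_i))\otimes\phi_U(U_i),\qquad Y_i=(\phi_B(B_i)-\hat\mu_B(V_i))\otimes\phi_V(V_i).
$$
For a weight $r\in L^2(\nu)$, we use the mismatched pairs to estimate and remove the bias:
$$
\widehat{\mathfrak C}_r=\frac1n\sum_iX_i\otimes Y_i-\frac1{n(n-1)}\sum_{i\ne j}r(U_i,V_j)\,X_i\otimes Y_j. \tag{2}
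$$
If $W_{ij}$ is the coefficient of $X_i\otimes Y_j$, then $\|\widehat{\mathfrak C}_r\|^2=\operatorname{tr}(W^\top K_XWK_Y)$ for the Gram matrices $K_X,K_Y$.

**Theorem 3.1.** *There is a weight $r$, depending only on $n$, the design and the budgets, such that*
$$
\sup_{P\in\mathcal P}\big(\mathbb E_P\|\widehat{\mathfrak C}_r-\mathfrak C\|^2\big)^{1/2}\le24R_n .
$$
*The test that rejects when $\|\widehat{\mathfrak C}_r\|>24R_n/\sqrt\alpha$ has level $\alpha$. Its power is at least $1-\beta$ at every $P\in\mathcal P$ with $\sqrt{\mathrm{KCI}}\ge24(\alpha^{-1/2}+\beta^{-1/2})R_n$.*

The proof is in Appendix A, where $r$ comes from a program dual to Definition 2.1. The examples in Section 5 have explicit weights.

**A matching lower bound.** Our main result is that no other use of the data improves on (2), whatever the design and the budgets. Binary outcomes already force the rate.

We need the conditioning kernel not to ignore part of the space. Suppose that there are functions $w_U,w_V$ in the unit balls of the RKHSs of $k_U,k_V$ with
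$$
w_U\ge\kappa,\qquad w_V\ge\kappa,\qquad\text{for some }\kappa>0. \tag{3}
$$
For GCM, $\kappa=1$. Any kernel of the form $(1+k)/2$ allows $\kappa=2^{-1/2}$. Gaussian kernels on bounded domains also satisfy (3).

**Theorem 3.2.** *Let $A,B\in\{-1,1\}$ have linear kernels, let $|\hat\mu_A|,|\hat\mu_B|\le1/2$, and assume (3). For every design, pair of budgets, $n\ge2$, $\zeta\in(0,1)$ and test of level $\alpha$, there is a law in $\mathcal P$ with*
$$
\sqrt{\mathrm{KCI}}\ \ge\ \frac{\kappa^2\zeta}{13000}\,R_n
$$
*at which the power is at most $\alpha+\zeta$.*

The proof is in Appendix B. The usual lower bounds for such problems place independent signs on disjoint cells (Robins et al., 2009; Balakrishnan et al., 2023), but a general design has no suitable cells. We instead drive the regression errors by two Gaussian fields, and decorrelate the fields continuously. Along the way we add just enough conditional dependence to keep the law of a single observation fixed. Only mismatched pairs can then detect the change, and their total contribution is controlled by $n\|M\|_\nu$.

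**Relationship to earlier methods.** The correction in (2) is a second-order $U$-statistic of the kind introduced by Robins et al. (2008). Bonvini et al. (2024) and Liu et al. (2026) study related corrections to black-box regressions. Using convex duality to match an estimator with a lower bound follows the approach of Donoho and Liu (1991) and Polyanskiy and Wu (2019) to linear functionals. The comparison of inner products on matched and independent pairs resembles the local and global correlations of Barak et al. (2011). To our knowledge, a matching lower bound for every design is new.

Thams and Lundborg (2026) also stress that the correlation between two regression errors matters, in addition to their size. They treat it as a sensitivity parameter. In our setting, the design determines how much of it can be removed.

## 4 When Does Impossibility Persist?

We now consider the unrestricted model. Let $(Tg)(u)=\mathbb E[g(V)\mid U=u]$.

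**Theorem 4.1.** *In the unrestricted model, exactly one of the following holds.*

1. *The operator $T:L^\infty(\pi_V)\to L^1(\pi_U)$ is compact, and $\Lambda_n\to0$. With $L^2$-universal kernels, the test of Theorem 3.1 has finite-sample level and is consistent against every alternative in the model.*
2. *This operator is not compact, and $\inf_n\Lambda_n>0$. For binary $A$ and $B$, the model contains a fixed alternative at which every test of level $\alpha$ has power at most $\alpha$, for every $n$.*

Appendix C gives the proof. For example, let $C$ have a Lebesgue density, and let $U$ and $V$ be sets of its coordinates. Then the first case holds if the sets are disjoint, and the second if they overlap. Disjoint blocks thus permit valid and consistent testing however strongly they are dependent, and however rough the regressions are.

**Knowledge of the design.** In this result, information about $\pi$ takes the place of information about the regressions. The next statement gives the cost of misspecifying $\pi$.

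**Proposition 4.2.** *Enlarge the unrestricted model to all designs that have the marginals of $\pi$ and lie within total variation distance $\eta\in(0,1]$ of it.*

1. *Theorem 3.1 holds with $24R_n$ replaced by $24R_n+2\eta$.*
2. *If $\pi_U$ and $\pi_V$ are nonatomic, the model contains an alternative with binary outcomes and $\mathbb E\operatorname{Cov}(A,B\mid C)\ge\eta$ at which every test of level $\alpha$ has power at most $\alpha$, for every $n$.*

For the GCM target and nonatomic marginals, the rate therefore becomes $R_n+\eta$. Since part 2 holds for every $n$, no finite number of extra draws of $C$ removes the term $\eta$. In particular, separate coordinates alone do not suffice when the joint density is known only to be bounded.

## 5 Between Shared and Independent Coordinates

In this section the budgets are mean-square or uniform, and $\delta=\delta_A\delta_B$. The proofs are in Appendix D.

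**The two scenarios.** Suppose that $U$ and $V$ share a nonatomic coordinate. Split its range into $n^2$ cells of equal probability, and let $M$ be $\delta$ times the indicator that $u$ and $v$ fall in the same cell. This gives $\Lambda_n\ge\delta$, and Cauchy–Schwarz gives equality. We recover the rate of Balakrishnan et al. (2023).

If instead $U$ and $V$ are independent, then $\Lambda_n\le1/n$, and $r\equiv1$ makes (2) exactly unbiased for any regressions. This is close to the centered estimator in Appendix H.1 of He et al., which however places all of $k_C$ on the side of $B$. Under the null, that choice leaves the term $\operatorname{Cov}(\Delta_A,\phi_U)\otimes\mathbb E[\Delta_B\otimes\phi_V]$, where $\Delta=\hat\mu-\mu$. Moving $k_U$ to the side of $A$ removes it.

**Canonical correlations.** Suppose that $T$ is compact on $L^2$, with singular values $1=\sigma_1\ge\sigma_2\ge\cdots$ and singular functions $e_j(u),e_j'(v)$. Write $\bar\sigma_N=(N^{-1}\sum_{j\le N}\sigma_j^2)^{1/2}$.

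**Proposition 5.1.** *Let $n\delta\ge1$ and $N=\lceil n^2\delta^2\rceil$. Then $\Lambda_n\le3\delta\bar\sigma_N$. If all $|e_j|$ and $|e_j'|$ are at most $\sqrt K$, then also $\Lambda_n\ge\delta\bar\sigma_N/K$.*

So, with bounded singular functions, the unrestricted $\Lambda_n$ has the order of the root mean square of the top $n^2$ canonical correlations.

For an example, let $U$ be uniform on the circle and $V=U+Z$, where $Z$ is independent with Fourier coefficients $(1+|j|)^{-a}$ and $0<a<1/2$. Such a $Z$ exists by Pólya's criterion, and $K=2$. Then
$$
R_n\asymp n^{-1/2}+\delta^{1-2a}n^{-2a}.
$$
The rate $n^{-1/2}$ is attainable exactly when $\delta\lesssim n^{-(1-4a)/(2-4a)}$. This approaches the usual product condition as $a\to0$, and requires nothing once $a\ge1/4$. Wahl (2014) exploits smoothness of the design in a similar spirit for additive regression.

**Two Gaussian indices.** We return to the design of He et al. Let $C$ be standard Gaussian, with $U=e_A^\top C$ and $V=e_B^\top C$ for unit vectors at angle $\theta\in(0,\pi/2]$. We append to $U$ the directions orthogonal to both vectors. Their two scenarios are the endpoints $\theta=0$ and $\theta=\pi/2$.

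**Theorem 5.2.** *In the unrestricted model, with absolute constants,*
$$
R_n\asymp\frac1{\sqrt n}+\min\left\{1,\ \frac{\log^{1/4}(e+n^2\sin\theta)}{n\sqrt{\sin\theta}}\right\}.
$$

Hence arbitrary regressions allow the same rate as known ones exactly when $\theta\gtrsim\sqrt{\log n}/n$. Moreover, $R_n\to0$ exactly when $n^2\theta\to\infty$. The difficulty of the shared-coordinate scenario is confined to a very small range of angles.

The benefit does fade as the number of indices grows.

**Proposition 5.3.** *Let $(U,V)$ consist of $d$ independent pairs of standard normal variables with fixed correlation $\rho\in(0,1)$, and take the unrestricted model. If $d=O(\log n)$, then $R_n=O(n^{-c})$ for some $c>0$. If $d/\log n\to\infty$, then $R_n=n^{-o(1)}$.*

## 6 Discussion

The unavoidable cost of regression error in KCI-type testing is the hidden covariance $\Lambda_n$. It equals the product of the two errors when the regressions share a continuous coordinate. Otherwise it can be far smaller, and a single correction from mismatched pairs obtains all of the available gain.

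Our test needs the blocks, the budgets and the design, and Proposition 4.2 shows that the last requirement cannot simply be dropped. Its threshold is conservative, and we have not optimized the constants. The lower bound also degrades with $\kappa$, so it does not settle the rate for conditioning kernels whose lengthscale shrinks with $n$.

## Appendix A: Duality and the Upper Bound

Let $\mathcal M_1$ denote the set $\mathcal M$ of the unrestricted model. We use two elementary facts throughout.

- $\mathcal M$ is symmetric and convex. For convexity, take the direct sums $\sqrt\lambda\,x_1\oplus\sqrt{1-\lambda}\,x_2$ and $\sqrt\lambda\,y_1\oplus\sqrt{1-\lambda}\,y_2$.
- If $M\in\mathcal M$ and $M_1\in\mathcal M_1$, then $MM_1\in\mathcal M$. For this, take tensor products and use downward closure.

For $r\in L^2(\nu)$, let $(T_ry)(u)=\int r(u,v)y(v)\,d\pi_V(v)$, with adjoint $T_r^*$. Define
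$$
\mathrm{bias}(r)=\sup_{M\in\mathcal M}\{\pi(M)-\nu(rM)\},\qquad
\mathrm{lin}(r)=\sup_{y\in\mathcal Y}\|T_ry\|_{L^2(\pi_U)}+\sup_{x\in\mathcal X}\|T_r^*x\|_{L^2(\pi_V)} .
$$
By Cauchy–Schwarz, every $r$ satisfies
$$
\Lambda_n\le\mathrm{bias}(r)+\|r\|_\nu/n. \tag{4}
$$
The following converse also controls $\mathrm{lin}(r)$.

**Lemma A.1.** *There is an $r\in L^2(\nu)$ with*
$$
\mathrm{bias}(r)+\frac{\mathrm{lin}(r)}{\sqrt n}+\frac{\|r\|_\nu}n\ \le\ D:=3\Lambda_n+\frac2{\sqrt n}.
$$

*Proof.* Let $\mathcal O\subset L^2(\nu)$ consist of the functions
$$
h(u,v)+\langle p(u),y'(v)\rangle+\langle x'(u),q(v)\rangle \tag{5}
$$
with $\|h\|_\nu<1/n$, $x'\in\mathcal X$, $y'\in\mathcal Y$, and $\ell_2$-valued $p,q$ of $L^2$ norm at most $n^{-1/2}$. This set is open and contains zero. It is convex by the same direct sums as above.

We claim that $\pi(M)\le D$ whenever $M=\langle x,y\rangle\in\mathcal M$ equals (5) $\nu$-almost everywhere. Let $I(u,v)$ be the indicator that both $\|p(u)\|\le\|x(u)\|$ and $\|q(v)\|\le\|y(v)\|$. Set
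$$
M'=\tfrac13\big(M-\langle p,y'\rangle-\langle x',q\rangle\big)I .
$$
By downward closure, $MI$, $\langle p,y'\rangle I$ and $\langle x',q\rangle I$ all lie in $\mathcal M$, so $M'\in\mathcal M$. Also $\|M'\|_\nu\le\|h\|_\nu<1/n$, so $\pi(M')\le\Lambda_n$.

At every point we have $M\le3M'+\|p\|+\|q\|$. Where $I=1$, this holds because $\|x'\|,\|y'\|\le1$. Where $I=0$, it holds because $|M|\le\min(\|x\|,\|y\|)\le\|p\|+\|q\|$. Integrating against $\pi$ proves the claim.

The convex set $\{(M,\pi(M)):M\in\mathcal M\}\subset L^2(\nu)\times\mathbb R$ is therefore disjoint from the open convex set $\mathcal O\times(D,\infty)$. By the Hahn–Banach theorem, there is a nonzero pair $(r,c)$ with
$$
c\,\pi(M)-\nu(rM)\le cz-\nu(ro)\qquad\text{for all }M\in\mathcal M,\ o\in\mathcal O,\ z>D .
$$
Letting $z\to\infty$ shows that $c\ge0$. If $c=0$, then taking $M=0$ gives $\nu(ro)\le0$ on a ball around zero, which forces $r=0$. So we may normalize $c=1$, and obtain $\mathrm{bias}(r)+\sup_{o\in\mathcal O}\nu(ro)\le D$. By (5), the supremum equals $\|r\|_\nu/n+\mathrm{lin}(r)/\sqrt n$. ∎

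*Proof of Theorem 3.1.* By (1), $\mathbb E[X\mid C]=x(U)$ and $\mathbb E[Y\mid C]=y(V)$, where
$$
x=(\mu_A-\hat\mu_A)\otimes\phi_U\in\mathcal X,\qquad y=(\mu_B-\hat\mu_B)\otimes\phi_V\in\mathcal Y .
$$
Thus $\mathfrak C=\mathbb E[X\otimes Y]-\pi(x\otimes y)$, and
$$
\mathbb E\widehat{\mathfrak C}_r-\mathfrak C=\pi(x\otimes y)-\nu(r\,x\otimes y).
$$
For an operator $S$ of Hilbert–Schmidt norm one, $\langle S,x\otimes y\rangle=\langle x,Sy\rangle$ lies in $\mathcal M$. Hence this difference has norm at most $\mathrm{bias}(r)$.

Since $\|X\|,\|Y\|\le2$, the first sum in (2) has root-mean-square fluctuation at most $4/\sqrt n$. Apply the Hoeffding decomposition to the second sum. Its two linear parts are the centered averages of $X_i\otimes(T_ry)(U_i)$ and $(T_r^*x)(V_j)\otimes Y_j$. Together they contribute at most $2\,\mathrm{lin}(r)/\sqrt n$.

Each degenerate term has second moment at most $16\|r\|_\nu^2$. The terms indexed by $(i,j)$ and $(k,l)$ are orthogonal unless $\{i,j\}=\{k,l\}$. They therefore contribute at most $\sqrt{32/(n(n-1))}\,\|r\|_\nu\le8\|r\|_\nu/n$. In total, for every $r$,
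$$
\big(\mathbb E\|\widehat{\mathfrak C}_r-\mathfrak C\|^2\big)^{1/2}\le\mathrm{bias}(r)+\frac{4+2\,\mathrm{lin}(r)}{\sqrt n}+\frac{8\|r\|_\nu}n. \tag{6}
$$
For the weight of Lemma A.1, this is at most $4/\sqrt n+8D\le24R_n$. Markov's inequality for the squared error gives both the level and the power. ∎

## Appendix B: Lower Bound by Gaussian Interpolation

We prove Theorem 3.2. All laws in the proof have design $\pi$ and conditional probabilities
$$
p(a,b\mid u,v)=\tfrac14\big[(1+af(u))(1+bg(v))+ab\,\gamma(u,v)\big],\qquad a,b\in\{-1,1\}. \tag{7}
$$
The conditional means are $f(U)$ and $g(V)$, and the conditional covariance is $\gamma$. CI holds when $\gamma=0$. Pairing $\mathfrak C$ with $w_U\otimes w_V$ gives
$$
\sqrt{\mathrm{KCI}}\ge\pi(w_Uw_V\gamma). \tag{8}
$$

### B.1 The parametric term

Take $f=\hat\mu_A$ and $g=\hat\mu_B$, and compare $\gamma=0$ with $\gamma\equiv\zeta/(4\sqrt n)$. Both choices define laws in $\mathcal P$, since $(1+af)(1+bg)\ge1/4$. The $\chi^2$ divergence for one observation is at most $4\gamma^2=\zeta^2/(4n)$. The total variation distance for $n$ observations is then at most $\frac12(e^{\zeta^2/4}-1)^{1/2}\le\zeta$. So the power is at most $\alpha+\zeta$ at a law with $\sqrt{\mathrm{KCI}}\ge\kappa^2\zeta/(4\sqrt n)$.

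### B.2 A path of priors

Assume $\Lambda_n>0$, since otherwise we are done. Choose $M=\langle x,y\rangle\in\mathcal M$ with $\|M\|_\nu\le1/n$ and $\pi(M)>\Lambda_n/2$. We may take $x$ and $y$ to have values in some $\mathbb R^d$. Indeed, truncating their coordinates gives elements of $\mathcal M$ that converge boundedly and pointwise to $M$, and rescaling by factors tending to one restores the norm constraint.

Write $x=\|x\|\bar x$ and $y=\|y\|\bar y$ with unit vectors $\bar x,\bar y$, using a fixed unit vector where the norm is zero. Put $\bar M=\langle\bar x,\bar y\rangle\in\mathcal M_1$, and set
$$
\tau=\frac\zeta{200},\qquad m=\tau\bar M,\qquad
\epsilon_A=\frac{\kappa\|x\|}{4w_U}\le\frac{\|x\|}4,\qquad
\epsilon_B=\frac{\kappa\|y\|}{4w_V}\le\frac{\|y\|}4 .
$$
For $t\in[0,1]$, let $\xi,\xi'$ be jointly Gaussian, each standard in $\mathbb R^d$, with cross-covariance $tI$. Write $\mathbb E_t$ for expectation over them. Define
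$$
F(u)=\sqrt\tau\langle\xi,\bar x(u)\rangle,\qquad G(v)=\sqrt\tau\langle\xi',\bar y(v)\rangle .
$$
Then $\operatorname{Cov}(F(u),G(v))=t\,m(u,v)$, while the law of each field alone does not depend on $t$.

With $z=(1-t)\,m(u,v)$, let $p_t$ be given by (7) with
$$
f=\hat\mu_A+\epsilon_A\sin F,\qquad g=\hat\mu_B+\epsilon_B\sin G,
$$
$$
\gamma_t=\epsilon_A\epsilon_B\big[(\cosh z-1)\sin F\sin G+\sinh z\,\cos F\cos G\big].
$$
We have $|f|,|g|\le3/4$. Each of $|\gamma_t|$, $|\partial_F\gamma_t|$ and $|\partial_G\gamma_t|$ is at most $\epsilon_A\epsilon_B(e^\tau-1)\le\epsilon_A\epsilon_B/2\le1/32$. Hence $4p_t\ge1/16-1/32=1/32$.

The regression errors are bounded pointwise by $\|x\|$ and $\|y\|$, so every realization is a law in $\mathcal P$. At $t=1$ we have $\gamma_1=0$, so every realization is a null.

Finally, $|4\partial_Fp_t|\le(\frac74+\frac18)\epsilon_A\le\|x\|/2$, and similarly for $G$. This gives
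$$
|\partial_F\log p_t|\le16\|x(u)\|,\qquad|\partial_G\log p_t|\le16\|y(v)\|. \tag{9}
$$

### B.3 The endpoints are close

Regard $p_t$ as a function of three real variables $t,F,G$. Then $4p_t$ equals $ab\,\epsilon_A\epsilon_BH$, with
$$
H=\cosh z\,\sin F\sin G+\sinh z\,\cos F\cos G,
$$
plus terms that are free of $t$ and involve at most one of $F$ and $G$. Direct differentiation gives $\partial_F\partial_GH=\partial_zH$. Since $\partial_tz=-m$,
$$
\partial_tp_t+m\,\partial_F\partial_Gp_t=0. \tag{10}
$$

Condition on the covariates $(u_i,v_i)_{i\le n}$. Write $F_i=F(u_i)$, $G_i=G(v_i)$ and $m_{ij}=m(u_i,v_j)$. Let
$$
L_t=\prod_ip_t(a_i,b_i\mid u_i,v_i),
$$
viewed as a function of the $2n$ variables $F_i,G_i$. The mixture probability of the outcomes is $q_t=\mathbb E_tL_t$.

We use the Gaussian interpolation formula (Price, 1958). If $W_t\sim\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ is affine in $t$ and possibly singular, and $\Phi$ is smooth with bounded derivatives, then for $0<t<1$,
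$$
\frac d{dt}\mathbb E\Phi(W_t)=\frac12\sum_{k,l}\dot\Sigma_{kl}\,\mathbb E\,\partial_k\partial_l\Phi(W_t).
$$
In our case this yields
$$
\dot q_t=\mathbb E_t\Big[\partial_tL_t+\sum_{i,j}m_{ij}\,\partial_{F_i}\partial_{G_j}L_t\Big].
$$
By (10), the terms with $i=j$ cancel $\partial_tL_t$. Let $S_i$ and $S_i'$ be the values of $\partial_F\log p_t$ and $\partial_G\log p_t$ at observation $i$. What remains is
$$
\dot q_t=\mathbb E_t\Big[L_t\sum_{i\ne j}m_{ij}S_iS_j'\Big].
$$

Fix the fields and draw the outcomes from $L_t$. The pairs $(S_i,S_i')$ are independent. They are centered, because $\sum_{a,b}p_t=1$ for all $F$ and $G$. So the summands indexed by $(i,j)$ and $(k,l)$ are orthogonal unless $\{i,j\}=\{k,l\}$. By (9), $|m_{ij}S_iS_j'|\le256\,\tau|M(u_i,v_j)|$. Summing over the outcomes and applying Cauchy–Schwarz,
$$
\sum_{\text{outcomes}}|\dot q_t|\le256\,\tau\Big(2\sum_{i\ne j}M(u_i,v_j)^2\Big)^{1/2}.
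$$

Now integrate over $t$ and over the covariates. For $i\ne j$ the pair $(U_i,V_j)$ has law $\nu$, so $\mathbb E\sum_{i\ne j}M(U_i,V_j)^2\le1$. The mixture laws $Q_0,Q_1$ of the whole sample therefore satisfy
$$
\mathrm{TV}(Q_0,Q_1)\le128\sqrt2\,\tau\le182\,\tau. \tag{11}
$$

### B.4 The alternatives are separated

The function $\gamma_0$ is random and may change sign, so we must rule out cancellation in (8). We use the near-optimality of $M$. For any $M_1\in\mathcal M_1$, both $MM_1$ and $-MM_1$ are feasible in Definition 2.1. Hence
$$
|\pi(MM_1)|\le\Lambda_n. \tag{12}
$$

At $t=0$ we have $z=\tau\bar M$. Expanding the hyperbolic functions gives $\pi(w_Uw_V\gamma_0)=\kappa^2J/16$, where
$$
J=\sum_{k\ge1}\frac{\tau^k}{k!}\,\pi\big(M\,\bar M^{k-1}\chi_k(F)\chi_k(G)\big).
$$
Here $\chi_k=\cos$ for odd $k$, and $\chi_k=\sin$ for even $k$. By (12), the terms with $k\ge2$ total at most $\tau^2\Lambda_n$ in absolute value. The first term is $\tau\pi(M)+\tau J'$, where
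$$
J'=\pi\big(M(\cos F\cos G-1)\big).
$$

Let $\omega=\operatorname{sign}J'$, a function of $(\xi,\xi')$. By Fubini's theorem, $\mathbb E_0|J'|=\pi(MN_1)+\pi(MN_2)$, with
$$
N_1(u,v)=\mathbb E_0\big[\omega(\cos F(u)-1)\cos G(v)\big],\qquad N_2(u,v)=\mathbb E_0\big[\omega(\cos G(v)-1)\big].
$$
Each is an inner product in the $L^2$ space of $(\xi,\xi')$, between a vector depending only on $u$ and one depending only on $v$. In that space, $\|1-\cos F(u)\|\le\frac12\|F(u)^2\|=\frac{\sqrt3}2\tau$, and the same holds for $G$. Thus $N_1/\tau$ and $N_2/\tau$ lie in $\mathcal M_1$, and (12) gives $\mathbb E_0|J'|\le2\tau\Lambda_n$.

By Markov's inequality, $|J'|\le\Lambda_n/8$ with prior probability at least $1-16\tau$. On that event, $J\ge\tau\Lambda_n(\frac12-\frac18-\tau)\ge\tau\Lambda_n/4$. By (8),
$$
\sqrt{\mathrm{KCI}}\ge\frac{\kappa^2\tau\Lambda_n}{64}=\frac{\kappa^2\zeta\Lambda_n}{12800}. \tag{13}
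$$

### B.5 Conclusion

A test of level $\alpha$ rejects with probability at most $\alpha$ under $Q_1$. By (11), it rejects with probability at most $\alpha+182\tau$ under $Q_0$.

Suppose its power exceeded $\alpha+\zeta$ at every realization satisfying (13). Then $\alpha+\zeta<1$, and the rejection probability under $Q_0$ would be at least $(\alpha+\zeta)(1-16\tau)\ge\alpha+184\tau$. This is a contradiction, so some law satisfying (13) has power at most $\alpha+\zeta$.

Take either this law or the one from Section B.1, whichever has the larger KCI. Since
$$
\max\Big\{\frac{\Lambda_n}{12800},\frac1{4\sqrt n}\Big\}\ge\frac{R_n}{13000},
$$
Theorem 3.2 follows. ∎

## Appendix C: Undetectable Alternatives

We use the following observation, as in Sutherland (2026, Lemma 4.2). Suppose that laws $P_k$ have uniformly bounded densities with respect to a finite measure, and that these converge weakly in $L^2$ to the density of $Q$. Then, for fixed $n$, the rejection probability of any test under $P_k^n$ converges to that under $Q^n$. Convergence is immediate for linear combinations of indicators of rectangles, and it extends by $L^1$ approximation and the density bound. So if every $P_k$ is a null, a test of level $\alpha$ has power at most $\alpha$ at $Q$.

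*Proof of Theorem 4.1.* The sequence $\Lambda_n$ is nonincreasing. Let $\lambda$ be its limit.

**Case $\lambda=0$.** Lemma A.1 gives weights $r_n$ with $\|T-T_{r_n}\|_{L^\infty\to L^1}\le\mathrm{bias}(r_n)\to0$. Each $T_{r_n}$ is Hilbert–Schmidt on $L^2$, and hence compact from $L^\infty$ to $L^1$. So $T$ is compact. Consistency follows from Theorem 3.1, because $R_n\to0$ and every alternative has $\mathrm{KCI}>0$.

**Case $\lambda>0$.** By (4), $\mathrm{bias}(r)\ge\lambda$ for every $r\in L^2(\nu)$.

Grothendieck's inequality states that, for a real matrix $(c_{ij})$ and vectors $x_i,y_j$ of norm at most one,
$$
\sum_{i,j}c_{ij}\langle x_i,y_j\rangle\le K_G\max_{|s_i|,|t_j|\le1}\sum_{i,j}c_{ij}s_it_j,
$$
where $K_G<2$ (Krivine, 1979). We apply it to the finite signed measure $\pi-r\nu$, approximating $x$ and $y$ pointwise by simple maps. For every $r$, this gives scalar functions $f,g$ bounded by one with
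$$
\langle f,(T-T_r)g\rangle\ge\lambda/2. \tag{14}
$$

Let $E_k$ and $E_k'$ be the conditional expectations onto increasing finite partitions that generate the Borel sets of the two spaces. The operator $T-(I-E_k)T(I-E_k')$ is bounded and of finite rank on $L^2$, so it equals $T_r$ for some $r\in L^2(\nu)$. Take $f,g$ from (14) for this $r$, and set
$$
f_k=(f-E_kf)/2,\qquad g_k=(g-E_k'g)/2 .
$$
Then $|f_k|,|g_k|\le1$ and $\pi(f_kg_k)\ge\lambda/8$. Both sequences tend weakly to zero in $L^2$, since they are orthogonal to increasing subspaces with dense union. So $Tg_k\to0$ weakly while $\|Tg_k\|_1\ge\lambda/8$, and $T$ is not compact.

Along a subsequence, $f_kg_k$ converges weakly in $L^2(\pi)$ to some $\gamma$ with $|\gamma|\le1$ and $\pi(\gamma)\ge\lambda/8$. The null conditional probabilities $\frac14(1+af_k)(1+bg_k)$ then converge weakly to $\frac14(1+ab\gamma)$. The limit defines an alternative in the model, and the observation above applies. ∎

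**Lebesgue densities.** If $C$ has a Lebesgue density and the blocks are disjoint, then $\pi\ll\nu$. For $r=\min(d\pi/d\nu,K)$, we have $\mathrm{bias}(r)\le\nu(d\pi/d\nu-r)$, which tends to zero as $K\to\infty$. So $\Lambda_n\to0$ by (4). If the blocks overlap, the partition at the start of Section 5 gives $\Lambda_n=1$.

*Proof of Proposition 4.2.* Let $\pi'$ be the true design. In the proof of (6), the variance bounds and the mean of the second sum depend on the design only through its marginals. The bias bound grows by at most $\sup_{M\in\mathcal M}|\pi'(M)-\pi(M)|\le2\eta$. This proves part 1.

For part 2, nonatomic marginals admit orthonormal sequences $f_k(u)$ and $g_k(v)$ of centered, $\pm1$-valued functions. Change the signs of the $g_k$ so that $\pi(f_kg_k)\ge0$. Pass to a subsequence along which $f_kg_k\to\gamma$ weakly in $L^2(\pi)$, so that $|\gamma|\le1$ and $\pi(\gamma)\ge0$. The designs
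$$
\pi_k=(1-\eta)\pi+\eta(1+f_kg_k)\nu
$$
have the marginals of $\pi$, and lie within total variation distance $\eta$ of it. Consider the nulls $P_k=\frac14(1+af_k)(1+bg_k)\pi_k$.

Since $f_k^2=g_k^2=1$, the product $(1+af_k)(1+bg_k)(1+f_kg_k)$ equals $1+ab$ plus multiples of $f_k$, $g_k$ and $f_kg_k$. These three sequences tend weakly to zero in $L^2(\nu)$. So the densities of $P_k$ with respect to $\pi+\nu$ and counting measure are bounded, and converge weakly to that of
$$
Q=\tfrac14\big[(1-\eta)(1+ab\gamma)\,\pi+\eta(1+ab)\,\nu\big].
$$
This law has the admissible design $(1-\eta)\pi+\eta\nu$, and both its conditional means are zero. It satisfies $\mathbb E\operatorname{Cov}(A,B\mid C)=(1-\eta)\pi(\gamma)+\eta\ge\eta$. ∎

## Appendix D: Computing the Hidden Covariance

Every weight $r$ in this appendix has $\|T_r\|_{L^2\to L^2}\le1$, and so $\mathrm{lin}(r)\le2$. By (6), each can be used directly in (2).

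### D.1 Proof of Proposition 5.1

Omit any terms with $\sigma_j=0$, and take $r=\sum_{j\le N}\sigma_je_je_j'$. Then $\|T-T_r\|_{L^2\to L^2}=\sigma_{N+1}$. Applying this to each coordinate of $x$ and $y$, and using Cauchy–Schwarz, gives $\mathrm{bias}(r)\le\delta\sigma_{N+1}\le\delta\bar\sigma_N$. Also $\|r\|_\nu/n=\sqrt N\bar\sigma_N/n\le\sqrt2\,\delta\bar\sigma_N$. The upper bound follows from (4).

For the lower bound, put $\omega_j=\sigma_j/(N\bar\sigma_N)$ for $j\le N$. Then $\sum_j\omega_j\le1$ and $\sum_j\omega_j^2=1/N$. The maps
$$
x=\delta_A\big(\sqrt{\omega_j/K}\,e_j\big)_{j\le N},\qquad y=\delta_B\big(\sqrt{\omega_j/K}\,e_j'\big)_{j\le N}
$$
satisfy the uniform budgets, and hence the mean-square ones. Since $K\ge1$, their inner product has $\|M\|_\nu=\delta/(K\sqrt N)\le1/n$. Finally, $\pi(M)=\delta\bar\sigma_N/K$. ∎

### D.2 Proof of Theorem 5.2

The appended directions are independent of both indices. Averaging $x$ over them preserves $\pi(M)$ and does not increase $\|M\|_\nu$, so we may ignore them. Let $\varphi$ be the standard normal density, and write
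$$
\rho=\cos\theta,\qquad s=\sin\theta,\qquad N=n^2s,\qquad L=\sqrt{\log(e+N)} .
$$
We must show that $R_n\asymp n^{-1/2}+\min\{1,\sqrt{L/N}\}$.

**Upper bound.** Take $r=\mathbf 1\{|u|\le L\}\,d\pi/d\nu$. Then
$$
\mathrm{bias}(r)\le\Pr(|U|>L)\le2e^{-L^2/2}\le2/\sqrt N .
$$
A Gaussian integral gives
$$
\int\Big(\frac{d\pi}{d\nu}(u,v)\Big)^2\varphi(v)\,dv=\frac1{\sqrt{1-\rho^4}}\exp\Big(\frac{\rho^2u^2}{1+\rho^2}\Big)\le\frac{e^{u^2/2}}s .
$$
Hence $\|r\|_\nu^2\le2L/(s\sqrt{2\pi})\le L/s$, and (4) yields $\Lambda_n\le3\sqrt{L/N}$. We also have $\Lambda_n\le1$.

**Lower bound.** For $\ell>0$ with $s\ell\le1$, and $0<h\le\varphi(\ell)$, define
$$
M(u,v)=\frac{h\,\mathbf 1\{|u|\le\ell\}}{\varphi(u)}\Big(1-\frac{|v-\rho u|}{2s}\Big)_+ .
$$
The first factor is at most one. The second is the inner product in $L^2(\mathbb R)$ of the normalized indicators of $[\rho u,\rho u+2s]$ and $[v,v+2s]$. Thus $M\in\mathcal M_1$.

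Under $\pi$ we have $V-\rho U=sZ$, with $Z$ standard normal and independent of $U$. Therefore
$$
\pi(M)\ge2\ell h\,(1-\mathbb E|Z|/2)\ge\ell h .
$$
On the support of $M$, $v^2\ge u^2-s^2\ell^2-4s\ell\ge u^2-5$, so that $\varphi(v)\le e^{5/2}\varphi(u)$. It follows that
$$
\|M\|_\nu^2\le e^{5/2}\cdot\frac{4s}3\cdot2\ell h^2\le36\,s\ell h^2 .
$$
Consequently $\Lambda_n\ge\ell h$ whenever, in addition, $36N\ell h^2\le1$. There are three cases.

- If $N<1$, take $\ell=1$ and $h=1/6\le\varphi(1)$. This gives $\Lambda_n\ge1/6$.
- If $N\ge1$ and $sL\le1$, take $\ell=L$ and $h=1/(6\sqrt{NL})$. This is at most $\varphi(L)=(2\pi(e+N))^{-1/2}$, and it gives $\Lambda_n\ge\frac16\sqrt{L/N}$.
- If $sL>1$, then $\sqrt{L/N}\le L/n\le\sqrt{\log(e+n^2)}/n\lesssim n^{-1/2}$, so the first term of $R_n$ suffices. ∎

### D.3 Proof of Proposition 5.3

The singular functions of $T$ are products of Hermite polynomials, and those of total degree $j$ have singular value $\rho^j$. Truncating at degree $j$ in (4) gives
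$$
\Lambda_n\le\rho^{j+1}+\frac1n\binom{d+j}j^{1/2}.
$$
Suppose $d\le K\log n$, and take $j=\lfloor\epsilon\log n\rfloor$. The binomial coefficient is at most $(e(K+\epsilon)/\epsilon)^{\epsilon\log n}$, which is at most $n$ for a small fixed $\epsilon>0$. Both terms then decay polynomially in $n$.

Now suppose $d/\log n\to\infty$, and let $j=\lceil2\log n/\log(d/\log n)\rceil=o(\log n)$. For large $n$, we have $\binom dj\ge(d/j)^j\ge n^2$. Define
$$
M(u,v)=\binom dj^{-1}\sum_{S\subset\{1,\dots,d\},\,|S|=j}\ \prod_{i\in S}\operatorname{sign}(u_i)\operatorname{sign}(v_i).
$$
This lies in $\mathcal M_1$ by convexity. Its summands are orthonormal under $\nu$, so $\|M\|_\nu=\binom dj^{-1/2}\le1/n$. Each pair of signs has the same correlation $\bar\rho\in(0,1)$, which depends only on $\rho$. Hence $\Lambda_n\ge\pi(M)=\bar\rho^{\,j}=n^{-o(1)}$. ∎
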